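# Myopic Investment with Switching Poisson Returns: Pathwise Optimality for Two Assets and an Extension to Many

Claude

*Autonomous unpublished manuscript*

An investor divides a dollar among $n$ assets that make unit payments at Poisson times, and learns only from the payments received. One asset pays at rate $\lambda$ and the others at rate $\mu<\lambda$. The identity of the better asset is hidden and passes to each other asset at rate $a>0$. The myopic policy holds the asset most likely to be the better one. For two assets it was known to maximize expected discounted payments if $a$ is large enough or $\mu=0$. We prove that for two assets and all parameter values it is *pathwise* optimal: its payment stream can be coupled with that of any other policy so that every payment arrives no later. For any number of assets we prove that it maximizes expected payments over every horizon, provided all assets other than a most likely one have equal prior probabilities. From other priors its expected loss is bounded uniformly in the horizon. If $\mu=0$, pathwise optimality holds for every $n$ and every prior.

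KEY WORDS: asset allocation; myopic policy; stochastic dominance; Poisson bandit; hidden Markov chain.

## 1. INTRODUCTION

An investor who does not know the distribution of returns obtains both income and information from a portfolio. When the distribution changes over time, old information loses its value and learning never ends. One would expect the right balance between income and information to depend on the speed of change, the investor's patience, and the investor's attitude to risk. We show that in the two-asset model of Donchev, Rachev and Steigerwald (2002) it depends on none of these. We also treat markets with more than two assets.

The model is as follows. There are $n\ge2$ assets and constants $\lambda>\mu\ge0$ and $a>0$. We write $\varepsilon=\lambda-\mu$. The better asset at time $t$ is $\theta_t$, an unobserved Markov chain that jumps to each of the other $n-1$ states at rate $a$. The law $p$ of $\theta_0$ is the prior. The investor holds a fraction $U_i(t)\ge0$ of one dollar in asset $i$, with $\sum_iU_i(t)=1$, and receives unit payments from that asset at rate
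$$U_i(t)\,\big(\mu+\varepsilon\mathbf 1\{\theta_t=i\}\big).$$
A policy $\pi$ chooses $U(t)$ as a predictable function of the record of payments received, possibly with independent randomization. Let $T_1,T_2,\ldots\in(0,\infty]$ be the successive payment times, and let $N(t)$ be the number of payments in $[0,t]$.

A *discount function* is a nonnegative, nonincreasing, integrable function $h$, with $h(\infty)=0$. A risk-neutral investor maximizes
$$E_p^\pi\sum_{k\ge1}h(T_k).\tag{1.1}$$
For $n=2$ and $h(t)=e^{-\beta t}$ this is, up to an increasing affine transformation, criterion (1.4) of Donchev, Rachev and Steigerwald. The *myopic policy*, marked by an asterisk, divides the dollar equally among the assets with the largest posterior probability of being the better one.

We also consider a much stronger requirement than (1.1). The myopic policy is *pathwise optimal from $p$* if, for every policy $\pi$, the laws of the payment times under the two policies admit a coupling with
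$$T_k^*\le T_k^\pi\quad\text{for all }k,\quad\text{almost surely}.\tag{1.2}$$
Equivalently, $N^*(t)\ge N^\pi(t)$ for all $t$ at once. The coupling concerns only the payment streams and need not use a common path of $\theta$. A pathwise optimal policy maximizes $E\,u(\sum_kh(T_k))$ for every discount function $h$ and every nondecreasing utility $u$ for which the expectations exist. It also maximizes the probability of meeting any given schedule of liabilities.

When the arms do not switch, optimality of the myopic policy in expectation is due to Feldman (1962) for two arms and to Rodman (1978) for many. The Poisson version is treated by Presman and Sonin (1990). Nouiehed and Ross (2018) conjectured that for Bernoulli arms the policy stochastically maximizes the reward at a fixed horizon, and Chen, Lin and Zhang (2022) proved this for two arms. Feldman's method exchanges two consecutive pulls. Switching obstructs it, because the exchange then alters the posterior.

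For two switching arms with $\mu=0$, Donchev and Yushkevich (1997) proved average optimality and Donchev (1999) proved discounted optimality. For $\mu>0$, the best published result we know is that of Donchev (1998) and Donchev, Rachev and Steigerwald (2002, Theorem 3.2): the myopic policy maximizes (1.1) with $h(t)=e^{-\beta t}$ when $a$ is at least an unspecified constant $K(\mu)$.

We strengthen that theorem in two directions, in both cases for all $\lambda>\mu\ge0$ and $a>0$. For two assets, the myopic policy is pathwise optimal from every prior. For any number of assets, it maximizes (1.1) for every discount function when the prior is *single-leader*, meaning that after relabeling
$$p_1\ge p_2=\cdots=p_n.\tag{1.3}$$
This covers the stationary (uniform) prior and the case where the better asset is initially known. For $n\ge3$ and $\mu>0$ we leave open both pathwise optimality and exact optimality from priors outside (1.3).

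Section 2 describes the myopic policy. Section 3 states the results, outlines the proofs, and bounds the loss from an arbitrary prior. Section 4 settles the case $\mu=0$. The two main proofs are given in the appendices.

## 2. DESCRIPTION OF THE MYOPIC POLICY

Let $p(t)$ be the posterior law of $\theta_t$, and let $e_i$ be the $i$th unit vector. We use the standard filter for point-process observations; see Brémaud (1981, Chapter IV) and, for $n=2$, Donchev, Rachev and Steigerwald (2002, Theorem 3.1). Given the record, asset $i$ pays at rate $U_i(\mu+\varepsilon p_i)$. Between payments,
$$\dot p_i=-\varepsilon p_i(U_i-U\cdot p)+a(1-np_i),\tag{2.1}$$
and a payment from asset $i$ causes the jump
$$p\mapsto\frac{\mu p+\varepsilon p_ie_i}{\mu+\varepsilon p_i}.\tag{2.2}$$

**Case 1.** Suppose the prior is arbitrary, and call the assets with the largest posterior the leaders. Under the myopic policy the leaders obey the same equation (2.1), so they stay tied between payments. Another asset joins them when its posterior reaches theirs. A payment makes the paying asset the only leader. The allocation thus changes at most $n-1$ times between payments, and the policy is well defined.

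**Case 2.** Suppose the prior is single-leader. Then the myopic posterior is single-leader at all times and is described by $z=\max_ip_i$. Between payments,
$$\dot z=-\varepsilon z(1-z)-a(nz-1)$$
until $z$ reaches $1/n$, where it rests. Payments arrive at rate $\mu+\varepsilon z$, and each one moves $z$ to $\lambda z/(\mu+\varepsilon z)$.

We record two facts for later use. First, in Case 2 the joint density of $T_1,\ldots,T_L$ is
$$\prod_{k\le L}\big(\mu+\varepsilon z(t_k-)\big)\,\exp\Big(-\int_0^{t_L}(\mu+\varepsilon z(t))\,dt\Big).$$
This is continuous in $z(0)$, so by Scheffé's lemma the law is continuous in total variation. The law under a fixed policy is affine in the prior. Under every policy, $N(t)$ is stochastically dominated by a Poisson variable with mean $\lambda t$. Hence inequalities between expectations, whether of $N(t)$ or of bounded functions of $T_1,\ldots,T_L$, extend from single-leader priors with positive coordinates to all single-leader priors.

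Second, let $\Xi$ be a bounded adapted process that is absolutely continuous between payments. Its *drift* is its time derivative plus the sum, over assets, of the payment rate times the jump that such a payment would cause. Since rates and jumps are bounded, $\Xi$ minus the integral of its drift is a martingale.

## 3. FORMAL RESULTS

In all statements, $\lambda>\mu\ge0$ and $a>0$ are arbitrary.

**Theorem 3.1.** *If $n=2$, the myopic policy is pathwise optimal from every prior.*

*Proof.* See Section 4 for $\mu=0$ and Appendix 1 for $\mu>0$. □

In particular, the constant $K(\mu)$ can be taken to be zero for every $\mu$. The proof considers a monotone function of finitely many payment times and proceeds by induction on the number of payments still to come. As in Donchev (1998), we work with log-odds. The new ingredient is the induction hypothesis, which says that a weighted second derivative of the value function is nonnegative and unimodal. This property at one stage gives the Bellman inequality at the preceding stage. That inequality, expanded at even odds, supplies the boundary condition needed to recover unimodality.

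**Theorem 3.2.** *Let $n\ge2$ and let $p$ be single-leader. For every policy $\pi$ and every $t\ge0$,*
$$E_p^\pi N(t)\le E_p^*N(t).\tag{3.1}$$
*Consequently, the myopic policy maximizes (1.1) for every discount function.*

*Proof.* See Section 4 for $\mu=0$ and Appendix 2 for $\mu>0$. □

The difficulty here is that other policies leave the one-dimensional set (1.3). We extend the myopic value from that set to the simplex as a sum over pairs of assets. We then show that the extension is a supersolution of the Bellman equation.

**Corollary 3.3.** *Let $n\ge2$ and $t_0=\max(n^2/\varepsilon,1/a)$. For every prior $p$, policy $\pi$ and $t\ge0$,*
$$E_p^\pi N(t)\le E_p^*N(t)+2\lambda t_0e^{\lambda t_0}.$$
*In particular, the myopic policy maximizes the long-run expected income per unit time from every prior.*

*Proof.* Follow the myopic policy, and put $d=\max_ip_i-\min_ip_i$. Between payments, while there are $k<n$ leaders at level $z$, equation (2.1) gives
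$$\dot d=-\varepsilon z(1/k-d)-nad\le-1/t_0,$$
because $z\ge1/n$ and $d\le1/k$. So the posterior becomes uniform during any payment-free period of length $t_0$. The payment rate is at most $\lambda$, so the first time $\zeta$ at which the posterior is uniform satisfies $E_p^*\zeta\le t_0e^{\lambda t_0}$.

Let $\bar N(t)$ be the myopic expectation of $N(t)$ from the uniform prior. The strong Markov property gives
$$E_p^*N(t)=E_p^*\big[N(t\wedge\zeta)+\bar N((t-\zeta)^+)\big].$$
Hence $|E_p^*N(t)-\bar N(t)|\le\lambda t_0e^{\lambda t_0}$ for every $p$. Finally, each $e_i$ is single-leader, so Theorem 3.2 gives $E_p^\pi N(t)=\sum_ip_iE_{e_i}^\pi N(t)\le E_{e_1}^*N(t)$. □

## 4. THE CASE $\mu=0$

When $\mu=0$, a payment reveals the better asset. Waiting for a payment is then a search for a moving target, a problem studied by Dobbie (1974) for two cells and by Kan (1977) for $n$ cells in discrete time. In this case no restriction on $n$ or on the prior is needed.

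**Theorem 4.1.** *If $\mu=0$, the myopic policy is pathwise optimal for every $n\ge2$ and from every prior.*

*Proof.* Condition on any randomization. Until the first payment, a policy is then a deterministic function $U(t)$. The probabilities $q_i(t)=P(\theta_t=i,\ T_1>t)$ satisfy
$$\dot q_i=-\lambda U_iq_i+a(|q|-nq_i),\qquad q(0)=p,$$
where $|q|=\sum_iq_i$. They are positive for $t>0$. Let $q^*$ be the myopic solution. We show that $|q|\ge|q^*|$.

Fix $\delta>0$ and put $\tilde q(t)=e^{\delta(1+t)}q(t)$. Write $q_{[i]}$ for the $i$th largest coordinate, and set
$$d_k(t)=\sum_{i\le k}\big(\ln\tilde q_{[i]}(t)-\ln q^*_{[i]}(t)\big),\qquad d_0=0.$$
As $t\downarrow0$ we have $\tilde q_i/q_i^*\to e^\delta$; if $p_i=0$, this is because both $q_i$ and $q_i^*$ are asymptotic to $at$. So $d_1,\ldots,d_n$ are positive for small $t>0$.

Suppose one of them first vanishes at time $t_1$, and let $k$ be the largest index with $d_k(t_1)=0$. At $t_1$ the vector $\ln\tilde q$ weakly majorizes $\ln q^*$, and its $k$ largest coordinates majorize those of $\ln q^*$. The majorization inequalities (Marshall and Olkin, 1979) for the increasing convex function $e^x$ and the convex function $e^{-x}$ give, at $t_1$,
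$$|\tilde q|\ge|q^*|,\qquad\sum_{i\le k}1/\tilde q_{[i]}\ge\sum_{i\le k}1/q^*_{[i]}.\tag{4.1}$$
If $k<n$, the relations $d_{k-1}\ge0=d_k<d_{k+1}$ give
$$q^*_{[k]}\ge\tilde q_{[k]}\ge\tilde q_{[k+1]}>q^*_{[k+1]}.$$
Thus, near $t_1$, the myopic policy puts the whole dollar on its $k$ largest coordinates. This is trivially true also if $k=n$. Almost everywhere near $t_1$, therefore,
$$\dot d_k\ge k\delta+a\Big(|\tilde q|\sum_{i\le k}1/\tilde q_{[i]}-|q^*|\sum_{i\le k}1/q^*_{[i]}\Big).$$
The right side is continuous, and it is positive at $t_1$ by (4.1). So $d_k$ is strictly increasing near $t_1$, a contradiction. Hence $d_1,\ldots,d_n$ stay positive, and $|\tilde q|\ge|q^*|$ at all times. Letting $\delta\downarrow0$ shows that the myopic policy stochastically minimizes $T_1$.

After any payment the posterior is a unit vector. So the myopic gaps $T_k^*-T_{k-1}^*$ (with $T_0=0$) are independent. Under any other policy, the $k$th gap is, given the past, stochastically at least as large as the myopic one. Generate the two $k$th gaps from their conditional quantile functions using a common uniform variable, independently for each $k$. This gives (1.2). □

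## 5. PROOF OF THEOREM 3.1 (APPENDIX 1)

Let $n=2$ and $\mu>0$. Put
$$\gamma=\ln(\lambda/\mu),\qquad\kappa=\sqrt{\lambda\mu},\qquad\sigma=(\lambda+\mu)/2,$$
so that $\sigma=\kappa\cosh(\gamma/2)$ and $\varepsilon=2\kappa\sinh(\gamma/2)$. Define
$$b(y)=\varepsilon+2a\sinh y,\qquad\ell(y)=\sigma+\frac\varepsilon2\tanh\frac y2=\kappa\,\frac{\cosh((y+\gamma)/2)}{\cosh(y/2)}.$$
By (2.1) and (2.2), the log-odds $y=\ln(p_1/p_2)$ have velocity $-(U_1-U_2)\varepsilon-2a\sinh y$. They jump by $\gamma$ at rate $U_1\ell(y)$ and by $-\gamma$ at rate $U_2\ell(-y)$. Under the myopic policy, $|y|$ decreases at speed $b(|y|)$, rests when it reaches $0$, and jumps up by $\gamma$ at rate $\ell(|y|)$.

Primes denote derivatives in $y$, taken from the right at $y=0$. For functions $f(s,y)$ set
$$Sf=(\cosh y-1)f-2\sinh y\,f',\qquad Mf=f''-\tfrac14f,$$
$$\mathcal Af=-\partial_sf+\varepsilon f'+\sigma f-aSf.$$
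Differentiation gives $(Sf)'=S(f')-2\cosh y\,f'+\sinh y\,f$ and $(Sf)''=S(f'')-4\cosh y\,Mf$. Therefore
$$(\mathcal Af)'=(\mathcal A+2a\cosh y)f'-a\sinh y\,f,\tag{5.1}$$
$$M\mathcal Af=(\mathcal A+4a\cosh y)Mf.\tag{5.2}$$
The proof of the theorem rests on five lemmas.

**Lemma 5.1.** *Let $f$ be $C^1$ and $c$ continuous on $\{s\ge0,\ y\ge0\}$. If $(\mathcal A+c)f\ge0$ there and $f(s,0)\ge0$ for all $s$, then $f\ge0$.*

*Proof.* Let $\dot\eta=-b(\eta)$ with $\eta(0)=y$. This curve reaches $0$ at a time $\tau\le y/\varepsilon$. On $[0,\tau]$ the function $g(u)=f(s+u,\eta(u))$ satisfies $\dot g\le\tilde cg$ for a continuous function $\tilde c$. So $g(u)\exp(-\int_0^u\tilde c)$ is nonincreasing. It is nonnegative at $\tau$, hence at $0$. □

Call a function on $\mathbb R$ *bell-shaped* if it is continuous, nonnegative, even, and nonincreasing on $[0,\infty)$. The next fact is due to Wintner (1938).

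**Lemma 5.2.** *If $f$ and $m$ are bell-shaped and $f$ has compact support, then $f*m$ is bell-shaped.*

*Proof.* The function $f$ is a mixture of indicators of intervals $[-c,c]$. For $y\ge0$, the derivative of $\int_{y-c}^{y+c}m$ is $m(y+c)-m(|y-c|)\le0$. □

A *test function* is a function $\phi\in C^\infty([0,\infty)^L)$ such that, for some finite $H$,
$$\phi(t_1,\ldots,t_L)=\phi(t_1\wedge H,\ldots,t_L\wedge H).$$
The same formula defines $\phi$ at infinite arguments. For $0\le k\le L$ and $\mathbf t\in[0,\infty)^k$, put
$$w_k(\mathbf t;s,y)=E_y^*\,\phi(\mathbf t,s+T_1,\ldots,s+T_{L-k}),\qquad W_k=\cosh(y/2)\,w_k,$$
where $y$ is the initial log-odds. These functions are even in $y$, and $W_L=\phi(\mathbf t)\cosh(y/2)$. When $k<L$ and $\mathbf t$ are fixed, we abbreviate
$$W(s,y)=W_k(\mathbf t;s,y),\qquad V(s,y)=W_{k+1}(\mathbf t,s;s,y).$$
Thus $V$ is the weighted value just after a payment at time $s$. We write $w$ and $v$ for $W$ and $V$ divided by $\cosh(y/2)$.

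**Lemma 5.3.** *Each $W_k$ is smooth in $(\mathbf t,s,y)$ on $y\ge0$, and $W_k'=0$ at $y=0$. For $k<L$,*
$$\mathcal AW(s,y)=\kappa V(s,y+\gamma),\qquad y\ge0.\tag{5.3}$$

*Proof.* We use downward induction on $k$; the case $k=L$ is clear. Take $\eta$ and $\tau=\int_0^ydz/b(z)$ as in Lemma 5.1, and put $\rho(u)=\exp(-\int_0^u\ell(\eta))$. Conditioning on the first payment gives
$$w(s,0)=\int_0^\infty\sigma e^{-\sigma u}v(s+u,\gamma)\,du,$$
$$w(s,y)=\int_0^\tau\rho(u)\ell(\eta(u))\,v(s+u,\eta(u)+\gamma)\,du+\rho(\tau)\,w(s+\tau,0).$$
Since $v(s,\gamma)$ does not depend on $s$ for $s\ge H$, these formulas prove smoothness. Differentiating the second along $\eta$ gives
$$\partial_sw-bw'+\ell(y)\,[v(s,y+\gamma)-w]=0\tag{5.4}$$
for $y>0$, and by continuity for $y=0$. The first formula gives the same equation at $y=0$ without the term $bw'$. Hence $w'(s,0)=0$. Multiplying (5.4) by $\cosh(y/2)$ and using $\sinh y\tanh(y/2)=\cosh y-1$ yields (5.3). □

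By evenness, $W$, $V$ and their $s$-derivatives are therefore $C^2$ in $y$ on the whole line.

**Lemma 5.4.** *If $\phi$ is nonincreasing in each argument, then $V\ge W$, and $-\partial_sV$ is nondecreasing in $y\ge0$.*

*Proof.* The first claim follows from the coordinatewise inequality
$$(s,s+T_1,\ldots,s+T_{L-k-1})\le(s+T_1,\ldots,s+T_{L-k}).$$

For the second, consider first any nonnegative test function in place of $\phi$. Its functions $W_k$ are nonnegative, and $W_L'\ge0$ on $y\ge0$. By (5.1) and (5.3),
$$(\mathcal A+2a\cosh y)W'=\kappa V'(s,y+\gamma)+a\sinh y\,W.$$
Lemma 5.1 and downward induction give $W_k'\ge0$ on $y\ge0$ for all $k$. Now return to the given $\phi$. The function $-\partial_sV$ is the function $V$ built from the nonnegative test function $-\sum_{i>k}\partial_i\phi$, so the claim follows. □

The next lemma is the main step.

**Lemma 5.5.** *Let $\phi$ be nonincreasing in each argument. Then each $MW_k$ is bell-shaped in $y$. Moreover, for $k<L$ and $y\ge0$,*
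$$D(s,y):=\kappa\,[V(s,y+\gamma)-V(s,y-\gamma)]-2\varepsilon W'(s,y)\ge0.\tag{5.5}$$

*Proof.* We have $MW_L=0$. Assume that $MV$ is bell-shaped for every $s$. We prove (5.5), and then that $m=MW$ is bell-shaped. We suppress $s$ where convenient.

*Step 1: an averaged value.* Put
$$\bar V(y)=\frac\kappa{2\varepsilon}\int_{-\gamma}^\gamma V(y+u)\,du,\qquad F=\bar V-W.$$
Then $D=2\varepsilon F'$ and $F'(s,0)=0$. The function $\bar V$ is even and $C^3$ in $y$, and $M\bar V\ge0$. Integrating by parts twice verifies the identities
$$\bar V(y)-V(y)=\frac{2\kappa}\varepsilon\int_{-\gamma}^\gamma\Big(\cosh\frac{\gamma-|u|}2-1\Big)MV(y+u)\,du,\tag{5.6}$$
$$\begin{aligned}Q(y)&:=\frac\kappa2[V(y+\gamma)+V(y-\gamma)]-\sigma\bar V(y)\\&=\frac{2\kappa^2}\varepsilon\int_{-\gamma}^\gamma\Big(\cosh\frac\gamma2-\cosh\frac u2\Big)MV(y+u)\,du.\end{aligned}\tag{5.7}$$
By (5.6) and Lemma 5.4, $\bar V\ge V\ge W$. So $F\ge0$.

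*Step 2: proof of (5.5).* Since $\varepsilon\bar V'=\frac\kappa2[V(y+\gamma)-V(y-\gamma)]$, equation (5.3) gives
$$\mathcal AF=G:=-\partial_s\bar V-aS\bar V-Q,\qquad y\ge0.$$
The function $G$ is even and $C^1$ in $y$. Each of its three terms is nondecreasing on $y\ge0$, as we now check.

For the first term, put $Z=-\partial_sV$. The derivative of the term is $\frac\kappa{2\varepsilon}[Z(y+\gamma)-Z(|y-\gamma|)]$, which is nonnegative by Lemma 5.4.

For the second term, note that
$$\int_0^y\cosh(u/2)\,M\bar V(u)\,du=\cosh(y/2)\bar V'-\tfrac12\sinh(y/2)\bar V.$$
It follows that
$$-(S\bar V)'=2\sinh y\,M\bar V+2\cosh\frac y2\int_0^y\cosh\frac u2\,M\bar V(u)\,du\ge0.$$

For the third term, $Q$ is bell-shaped by (5.7) and Lemma 5.2.

Now (5.1) gives
$$(\mathcal A+2a\cosh y)F'=G'+a\sinh y\,F\ge0.\tag{5.8}$$
By Lemma 5.1, $F'\ge0$, which is (5.5).

*Step 3: boundary values of $m$.* At $y=0$ we have $G'=0$, and $F'=0$ for all $s$. There, (5.8) reduces to $\varepsilon F''(s,0)=0$. So $F'$ is nonnegative on $y\ge0$ and vanishes at $0$ together with its first derivative. This forces $F'''(s,0)\ge0$. Since $m=M\bar V-F''+F/4$, and $M\bar V$ is even and $C^1$, we obtain
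$$m(s,0)=M\bar V(s,0)+\tfrac14F(s,0)\ge0,\qquad m'(s,0)=-F'''(s,0)\le0.$$

*Step 4: propagation.* By (5.2) and (5.3),
$$(\mathcal A+4a\cosh y)m=\kappa\,MV(y+\gamma)\ge0,$$
so $m\ge0$ by Lemma 5.1. Differentiating this equation with the help of (5.1) gives
$$(\mathcal A+6a\cosh y)m'=\kappa\,(MV)'(y+\gamma)-3a\sinh y\,m\le0.$$
Lemma 5.1, applied to $-m'$, gives $m'\le0$ on $y\ge0$. Hence $m$ is bell-shaped. □

*Proof of Theorem 3.1.* Let $\phi$ be a nonincreasing test function, let $\pi$ be any policy, and suppose first that $p_1,p_2>0$. Define
$$\Xi_t=w_k(T_1,\ldots,T_k;t,y_t),\qquad k=N(t)\wedge L.$$
This process is bounded, with $\Xi_0=E_p^*\phi(T_1,\ldots,T_L)$ and $\Xi_H=\phi(T_1,\ldots,T_L)$. It is constant after $T_L$. Before $T_L$, its drift multiplied by $\cosh(y/2)$ equals
$$\partial_sW+aSW-\sigma W+U_1[\kappa V(y+\gamma)-\varepsilon W']+U_2[\kappa V(y-\gamma)+\varepsilon W'].$$
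By (5.3), this is $-U_2D(t,y)$ for $y\ge0$. By symmetry it is $-U_1D(t,-y)$ for $y\le0$. So Lemma 5.5 makes $\Xi$ a supermartingale, and
$$E_p^\pi\phi(T_1,\ldots,T_L)\le E_p^*\phi(T_1,\ldots,T_L).\tag{5.9}$$
Every prior is single-leader when $n=2$, so by Section 2 this inequality holds for all priors.

Now let $\Phi$ be continuous and nonincreasing on the compact space $[0,\infty]^{\mathbb N}$. It is a uniform limit of the functions $\Phi(t_1\wedge H,\ldots,t_L\wedge H,\infty,\infty,\ldots)$. Averaging these over small nonnegative shifts with a smooth density produces nonincreasing test functions. Hence (5.9) holds for $\Phi$.

We finish with Strassen's theorem (Strassen, 1965; Liggett, 1985, Theorem II.2.4). It states that if two laws $P_1,P_2$ on a compact metric space with a closed partial order satisfy $\int f\,dP_1\le\int f\,dP_2$ for all continuous nondecreasing $f$, then they have a coupling $(X_1,X_2)$ with $X_1\le X_2$. Applied to the laws of the payment times, this gives (1.2). □

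## 6. PROOF OF THEOREM 3.2 (APPENDIX 2)

Let $\mu>0$, $r=\lambda/\mu=e^\gamma$ and $\nu=n-1$. Fix a smooth discount function $h$ that vanishes for $s\ge H$. For $x\ge1$ put
$$B(x)=\varepsilon x+a(x-1)(x+\nu),\qquad c(x)=a(x+1+2\nu/x).$$
For $1\le u\le r$ put
$$\omega(u)=u^{-2}\Big[\lambda-\frac\mu n(r-u)\Big]>0.$$
We first construct the function that will serve as a weighted second derivative of the value.

**Lemma 6.1.** *There is a bounded $C^1$ function $J\ge0$ on $[0,\infty)\times[1,\infty)$, nonincreasing in each variable and zero for $s\ge H$, such that*
$$J_s-BJ_x+\mu[J(s,rx)-J(s,x)]-cJ=0,\tag{6.1}$$
$$\varepsilon J(s,1)=\frac{h(s)}n+\int_1^r\omega(u)J(s,u)\,du.\tag{6.2}$$

*Proof.* Let $X$ be an auxiliary process that starts at $x$, follows $\dot X=-B(X)$, and is multiplied by $r$ at the times of a Poisson process of rate $\mu$. Let $\tau$ be its hitting time of $1$. Define measures on $[0,\infty)$ by
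$$\Pi_x(dt)=E_x\Big[\exp\Big(-\int_0^\tau c(X_u)\,du\Big);\ \tau\in dt\Big],\qquad\Pi=\frac1\varepsilon\int_1^r\omega(u)\,\Pi_u\,du.$$
The measure $\Pi$ is finite and has no atom at $0$, so its Laplace transform is less than $1$ at some point. Therefore $R=\sum_{k\ge0}\Pi^{*k}$ is finite on bounded sets. Put
$$j(s)=\frac1{n\varepsilon}\int h(s+t)\,R(dt),\qquad J(s,x)=\int j(s+t)\,\Pi_x(dt).$$
The function $j=J(\cdot,1)$ is smooth, nonnegative, nonincreasing, and zero for $s\ge H$. The identity $R=\delta_0+\Pi*R$ gives (6.2).

Clearly $0\le J\le j(0)$, and $J$ is nonincreasing in $s$ and zero for $s\ge H$. A process started above $x$ must pass through $x$ before it reaches $1$. The strong Markov property, together with monotonicity in $s$ and $c\ge0$, shows that $J$ is nonincreasing in $x$.

Finally, put $t(x)=\int_1^xdu/B(u)$ and $\Lambda(x)=\int_1^x(\mu+c(u))\,du/B(u)$. Conditioning on the first Poisson time gives
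$$J(s,x)=e^{-\Lambda(x)}\Big[j(s+t(x))+\int_1^x\frac{\mu e^{\Lambda(u)}}{B(u)}\,J\big(s+t(x)-t(u),ru\big)\,du\Big].$$
By its definition, $J$ has bounded $s$-derivatives of every order. The last formula therefore shows that $J$ and $J_s$ are continuous, and then that $J$ is $C^1$. Differentiating it in $x$ gives (6.1). □

We now suppress $s$, and primes denote derivatives in $x$. Set
$$\psi(x)=\int_1^x(x-u)\,u^{-2}J(u)\,du,\qquad x\ge1,$$
so that $\psi(1)=\psi'(1)=0$ and $x^2\psi''=J$. Define
$$\Psi(u,v)=\Psi(v,u)=v\,\psi(u/v),\qquad u\ge v>0.$$
Then $\Psi$ is homogeneous of degree one, $C^2$ in $(u,v)$, and $C^1$ in $(s,u,v)$. It satisfies $0\le\Psi\le|u-v|\sup J$. Put
$$\chi=-\Psi_u-\Psi_v,\qquad\Gamma=na\Psi-\Psi_s,$$
$$g(u,v)=\mu[\Psi(ru,v)-\Psi(u,v)]-\varepsilon u\Psi_u(u,v),\qquad g_0=g(1,1)=\mu\psi(r),$$
$$\Delta(u,v)=g(u,v)+\frac hn(u-v)-\frac{g_0}n(u+\nu v).$$
For $x=u/v\ge1$ we have
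$$\chi(u,v)=\int_1^x(z-1)z^{-2}J(z)\,dz,\qquad\Gamma(u,v)=v\int_1^x(x-z)z^{-2}(naJ-J_s)(z)\,dz.\tag{6.3}$$
By Lemma 6.1, both expressions are nonnegative and nondecreasing in $u\ge v$.

**Lemma 6.2.** *For $u\ge v>0$,*
$$\Delta(u,v)=\Gamma(u,v)+a(u+\nu v)\chi(u,v)\ge0,\tag{6.4}$$
$$\Delta(v,u)\le0.\tag{6.5}$$

*Proof.* By homogeneity, it suffices to prove the equality in (6.4) at $(u,v)=(x,1)$. Let $\mathcal E(x)$ be its left side minus its right side. Then $\mathcal E(1)=0$. By (6.2),
$$\mathcal E'(1)=\lambda\psi'(r)-\varepsilon J(1)+\frac{h-\mu\psi(r)}n=0.$$
Using $x^2\psi'''=J_x-2J/x$, we also find
$$\begin{aligned}x^2\mathcal E''={}&\mu[J(rx)-J]-\varepsilon xJ_x+J_s-naJ\\&-a\big[(3x+\nu-2)J+(x+\nu)(x-1)(J_x-2J/x)\big].\end{aligned}$$
This is the left side of (6.1). Hence $\mathcal E=0$, and (6.4) follows from (6.3).

For (6.5), let $m(y)=e^{-|y|/2}J(e^{|y|})$, which is bell-shaped by Lemma 6.1. For all $u,v>0$, with $y=\ln(u/v)$, we have $u^2\Psi_{uu}=\sqrt{uv}\,m(y)$. Since $\varepsilon=\mu(r-1)$, Taylor's formula gives
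$$g(u,v)=\mu\int_u^{ru}(ru-z)\Psi_{uu}(z,v)\,dz=\sqrt{uv}\int_0^\gamma f(t)\,m(y+t)\,dt,$$
where $f(t)=(\lambda e^{-|t|/2}-\mu e^{|t|/2})^+$. The function $f$ is bell-shaped and supported on $[-\gamma,\gamma]$. By Lemma 5.2,
$$g(u,v)+g(v,u)=\sqrt{uv}\,(f*m)(y)\le\sqrt{uv}\,(f*m)(0)=2\sqrt{uv}\,g_0\le(u+v)g_0.$$
This says that $\Delta(u,v)+\Delta(v,u)\le0$. Together with (6.4), it gives (6.5). □

For vectors $p$ with positive coordinates, and with $|p|=\sum_ip_i$, define
$$W(s,p)=\frac{|p|}n\int_s^\infty\big(h(t)+\nu g_0(t)\big)\,dt+\sum_{i<j}\Psi(s;p_i,p_j).\tag{6.6}$$
This function is homogeneous of degree one in $p$, bounded on the simplex, and zero for $s\ge H$. For $|p|=1$ and each asset $k$, put
$$\mathcal R_k=\partial_sW+hp_k+\mu\big[W(p+(r-1)p_ke_k)-W(p)\big]-\varepsilon p_k\partial_kW+a\Big(\sum_i\partial_iW-nW\Big).$$

**Lemma 6.3.** *We have $\mathcal R_k\le0$ for every $k$. Equality holds if $p$ is single-leader and $p_k=\max_ip_i$.*

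*Proof.* Label the assets so that $p_1\ge\cdots\ge p_n$. The definition of $\Delta$ gives
$$\sum_{j\ne k}\Delta(p_k,p_j)=\sum_{j\ne k}g(p_k,p_j)+hp_k-\frac{h+\nu g_0}n.$$
Substituting (6.6) into $\mathcal R_k$ and using $\Delta(u,u)=0$, we obtain
$$\mathcal R_k=\sum_{j=1}^n\Delta(p_k,p_j)-\sum_{i<j}(\Gamma+a\chi)(p_i,p_j).$$

For every $j$ we have $\Delta(p_k,p_j)\le\Delta(p_1,p_j)$. If $p_k\ge p_j$, this follows from (6.4) and the monotonicity of the expressions (6.3). If $p_k<p_j$, the left side is nonpositive by (6.5) and the right side is nonnegative by (6.4). Hence $\mathcal R_k\le\mathcal R_1$.

Now insert (6.4) into $\mathcal R_1$ and use $p_1+\nu p_j-1=\sum_{i\ge2}(p_j-p_i)$. This gives
$$\mathcal R_1=\sum_{2\le i<j}\Big\{a(p_i-p_j)\big[\chi(p_1,p_i)-\chi(p_1,p_j)\big]-(\Gamma+a\chi)(p_i,p_j)\Big\}.$$
Since $1\le p_1/p_i\le p_1/p_j$, every summand is nonpositive by (6.3). If $p_2=\cdots=p_n$, every summand is zero. Finally, $\mathcal R_k=\mathcal R_1$ when $p_k=p_1$. □

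*Proof of Theorem 3.2.* Let $p$ be single-leader with positive coordinates. Under every policy the posterior keeps positive coordinates. By (2.1), (2.2), homogeneity, and Euler's identity $\sum_ip_i\partial_iW=W$, the process
$$W(t,p(t))+\int_0^th(s)\,U(s)\cdot p(s)\,ds$$
has drift $\sum_kU_k\mathcal R_k$. By Lemma 6.3, this drift is nonpositive. Under the myopic policy it is zero, because the posterior stays single-leader. The total payment rate is $\mu+\varepsilon\,U\cdot p$, so taking $t=H$ gives
$$E_p^\pi\sum_kh(T_k)\le\mu\int_0^\infty h(s)\,ds+\varepsilon W(0,p)=E_p^*\sum_kh(T_k).$$
Letting $h$ decrease to the indicator of $[0,t]$ gives (3.1). By Section 2, this extends to all single-leader priors. Finally, every discount function agrees almost everywhere with a mixture of such indicators, and the laws of the $T_k$ have no atoms at finite times. Hence (3.1) implies optimality for (1.1). □
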